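# Reversing Group Privacy: What Does a Failed Poisoning Attack Prove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisoning audits change $k$ training points, measure how far the output distribution moves, and divide by $k$. Group privacy makes the result a valid lower bound on the privacy parameter. We ask whether the division can be reversed. If no $k$ points move an algorithm by more than $(\varepsilon,\delta)$, is it close to an algorithm with a stronger guarantee $(\varepsilon',\delta')$ for a single point? We determine the answer. For fixed $\varepsilon,\varepsilon'$ with $\varepsilon/\varepsilon'$ not an integer, small $\delta$ and large $k$, the best attainable value is
$$\delta'=\Theta\big(\delta^{1/\lceil \varepsilon/\varepsilon'\rceil}/k\big).$$
The upper bound does not depend on the size of the dataset, the data domain or the output space. We apply our methods to the audit of Jagielski, Ullman and Oprea. If no $T$-trial audit is likely to report more than $\varepsilon_0$, then for any fixed $\varepsilon\ge6\varepsilon_0$ the algorithm is within total variation $O(1/T)$ of an $(\varepsilon,O(\varepsilon_0/T))$-private one, and the order $\varepsilon_0/T$ is optimal.

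## 1 Introduction

Differential privacy (DP) [DMNS06] limits the influence of one training example on a model. It also limits the influence of several: by *group privacy*, an $\varepsilon$-DP algorithm is $k\varepsilon$-DP with respect to changes of $k$ examples. Ma, Zhu and Hsu [MZH19] used this fact to defend against data poisoning. Jagielski, Ullman and Oprea [JUO20] used it to audit private training. They choose $k$ poisoning points, train $T$ models with and without them, estimate the log-ratio of the rates at which a test fires, and divide by $k$. A successful attack therefore proves a lower bound on $\varepsilon$.

It is less clear what follows when the attacks fail. Set aside the practical difficulty of trying them all, and suppose we know that no $k$ points move the output by more than $(\varepsilon,\delta)$. One would like to conclude that a single point has about a $1/k$ share of this influence. Taken literally, that is false. Randomized response applied to the parity of the dataset is moved as much by one row as by $k$. But this example is superficial, since replacing its output by a fair coin changes every probability by a factor of at most $e^\varepsilon$ and removes the leak. So we ask the question up to changes of that size.

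> *If an algorithm is private for groups of size $k$, is it close to an algorithm that is much more private for individuals?*

### 1.1 Our Contributions

**A Converse to Group Privacy.** The two privacy parameters behave differently. The parameter $\delta$ can be divided by $k$, up to a constant factor, at an arbitrarily small cost in $\varepsilon$. The parameter $\varepsilon$ can be divided by an integer $j$, but the price is taking the $j$-th root of $\delta$. Theorems 1 and 2 give the following tight rates.

| Target $\varepsilon'$ for one row | Best $\delta'$, up to constants |
|---|---|
| $\varepsilon'>\varepsilon$ | $\delta/k$ |
| $\varepsilon/2<\varepsilon'<\varepsilon$ | $\sqrt\delta/k$ |
| $\varepsilon/j<\varepsilon'<\varepsilon/(j-1)$ | $\delta^{1/j}/k$ |

The new algorithm is close to the old one on every dataset. It uses no additional samples and no assumption about the learning task.

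**What a Poisoning Audit Certifies.** An algorithm that passes all $T$-trial audits at level $\varepsilon_0$ cannot be distinguished, by any procedure that uses $o(T)$ runs, from a private algorithm with $\delta=O(\varepsilon_0/T)$ (Theorem 8). Audits with one poisoning point only reach $\delta$ of order $1/T$. Using $k\approx1/\varepsilon_0$ points gains a factor of $k$, and no number of points gains more.

**Techniques.** A minimax argument reduces the problem to protecting a random pair of neighboring datasets, which defines a Markov chain. To divide $\varepsilon$, we repeatedly apply a soft maximum along this chain. To divide $\delta$, we average square roots of probabilities along the chain and use time reversal to keep $\varepsilon$ from growing. The construction is information-theoretic, and we do not claim that it is efficient.

### 1.2 Related Work

**Group Privacy.** Earlier work sharpens the forward implication, in general [DRS19], in the local model [BNS18], and for subsampled algorithms [Gan24]. The last two works show that groups can be better protected than the generic bound suggests, and our lower bound exploits the same effect. To our knowledge, the reverse question has not been studied for $\delta>0$.

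**Extension Theorems.** The closest result is that of Borgs, Chayes, Smith and Zadik [BCSZ18], who extend any pure DP algorithm from a subset of inputs at the cost of doubling $\varepsilon$. Their idea of normalizing a Lipschitz envelope of the densities gives the case $\delta=0$ of our Theorem 1(a). For $\delta>0$, an envelope can accumulate an error $\delta$ from each of exponentially many datasets. At the other extreme, $\varepsilon=0$, one can apply Minty's extension theorem [Min70] to square roots of probabilities. Our results concern the case where both parameters are positive. The use of duality and Markov chains comes from Ball [Bal92], and our averaging step adapts the martingale method of Mendel and Naor [MN13].

**From Robustness to Privacy.** Robust estimators can be converted into private ones, at a cost that in general depends on the dimension of the output [AUZ23, HKMN23]. Algorithms that are stable under resampling can be made private by running them on many independent samples [BGH+23, KKMV23]. These reductions preserve success at a statistical task, whereas ours approximately preserves the output distribution on each input.

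**Privacy Auditing.** Gilbert and McMillan [GM18] bound the cost of verifying privacy by sampling. Steinke, Nasr and Jagielski [SNJ23] audit with many random canaries in one run, and the limits of that method are studied in [KSL25]. Modi et al. [MBZ+26] report audits with groups of $500$ canaries, and remark that a proportionally smaller single-record value is reasonable to expect but does not formally follow.

## 2 (Reversing) Group Privacy

### 2.1 Group Privacy Background

Let $V$ be a finite set of datasets with a symmetric neighbor relation, and let $d(x,y)$ be the number of steps from $x$ to $y$. The main example is datasets of $n$ rows under Hamming distance. Algorithms have a finite range $\mathcal R$.

A *table* $Q=(Q_x)_{x\in V}$ assigns a vector $Q_x\in[0,\infty)^{\mathcal R}$ to each dataset. We identify an algorithm $\mathcal A$ with its table $P$ of output distributions, and an algorithm $\mathcal B$ with its table $B$. Operations on vectors are coordinatewise. We write $p(\mathcal O)=\sum_{o\in\mathcal O}p(o)$ and $|p|=p(\mathcal R)$, and $\|\cdot\|$ is the Euclidean norm. For $\varepsilon\ge0$ put
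$$\Delta_\varepsilon(p\|q)=|(p-e^\varepsilon q)_+|=\max_{\mathcal O\subseteq\mathcal R}\big(p(\mathcal O)-e^\varepsilon q(\mathcal O)\big).$$
This function is jointly convex in $(p,q)$, and
$$\Delta_{a+b}(p\|r)\le\Delta_a(p\|q)+e^a\Delta_b(q\|r).\tag{1}$$

**Definition 2.1.** A table $Q$ is *$(\varepsilon,\delta,k)$-private* if $\Delta_\varepsilon(Q_y\|Q_x)\le\delta$ whenever $d(x,y)\le k$.

For algorithms, the case $k=1$ is $(\varepsilon,\delta)$-DP. Group privacy, which follows from (1), says that an $(\varepsilon,\delta)$-DP algorithm is $(k\varepsilon,ke^{k\varepsilon}\delta,k)$-private.

**Definition 2.2.** Algorithms $\mathcal A$ and $\mathcal B$ are *$(\gamma,\beta)$-close* if $\Delta_\gamma(P_x\|B_x)\le\beta$ and $\Delta_\gamma(B_x\|P_x)\le\beta$ for every $x$.

Closeness transfers accuracy guarantees. If $\mathcal A$ fails on $x$ with probability $f$, then $\mathcal B$ fails with probability at most $e^\gamma f+\beta$. Closeness also bounds the total variation distance:
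$$\mathrm{TV}(P_x,B_x)\le1-e^{-\gamma}(1-\beta).\tag{2}$$

### 2.2 The Converse

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be $(\varepsilon,\delta,k)$-private, let $1\le j\le k$ be an integer, and put $\beta=Cje^{2\varepsilon}\delta^{1/j}$.*

*(a) $\mathcal A$ is $(\varepsilon,\beta)$-close to a $(2\varepsilon/j,\beta)$-DP algorithm.*

*(b) If $0<\eta\le1$ and $k\ge Cje^{2\varepsilon}/\eta^2$, then $\mathcal A$ is $(2\varepsilon,\beta)$-close to an algorithm that is*
$$\Big(\frac\varepsilon j+\eta,\ \frac{\beta j}{\eta^2k}\Big)\text{-DP}.$$

Part (a) with $j=k$ divides $\varepsilon$ by $k/2$, and is informative when $\delta$ is exponentially small in $k\ln k$. Appendix A removes its factor of two if the algorithm may decline to answer.

The contrapositive of (b) says that a leak which cannot be repaired can be amplified by poisoning. Suppose $k$ is as in (b), $0<k\delta'\le1$, and $\mathcal A$ is not $(2\varepsilon,1/2)$-close to any $(\varepsilon/j+\eta,\delta')$-DP algorithm. Then some $x,y$ at distance at most $k$ and some $\mathcal O$ satisfy
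$$P_y(\mathcal O)-e^\varepsilon P_x(\mathcal O)>(ck\delta')^j,\qquad c=\frac{\eta^2}{2Cj^2e^{2\varepsilon}}.$$
This is the order one would expect if the $k$ rows leaked independently and $j$ of them had to leak at once.

Part (b) is optimal in both $\delta$ and $k$.

**Theorem 2.** *Fix $\varepsilon,\varepsilon'>0$ with $\varepsilon/\varepsilon'$ not an integer, and let $j=\lceil\varepsilon/\varepsilon'\rceil$. Let $\delta^*(\delta,k)$ be the infimum of those $\delta'$ such that every $(\varepsilon,\delta,k)$-private algorithm is $(2\varepsilon,1/2)$-close to an $(\varepsilon',\delta')$-DP algorithm. There are $c_1,c_2,\delta_0,k_0>0$, depending only on $\varepsilon$ and $\varepsilon'$, such that*
$$c_1\frac{\delta^{1/j}}k\le\delta^*(\delta,k)\le c_2\frac{\delta^{1/j}}k\qquad\text{for all }0<\delta\le\delta_0,\ k\ge k_0.$$
*The lower bound holds already for datasets of binary rows under Hamming distance.*

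The proof is unchanged if $(2\varepsilon,1/2)$ is replaced by any fixed $(\gamma,\beta)$ with $\gamma\ge2\varepsilon$ and $0<\beta<1$. We prove Theorem 1 in Section 3 and Theorem 2 in Section 4.

## 3 Repairing an Algorithm

We first build a private table, without requiring its vectors to sum to one, and normalize at the end.

### 3.1 Minimax Background

We use the following special case of the minimax theorem [Sio58].

**Lemma 3.** *Let $\mathcal Q$ be a nonempty compact convex set of tables, and let $(f_e)_{e\in E}$ be finitely many continuous convex functions on $\mathcal Q$. Suppose that for every probability distribution $w$ on $E$, some $Q\in\mathcal Q$ has $\sum_ew(e)f_e(Q)\le b$. Then some $Q\in\mathcal Q$ has $f_e(Q)\le b$ for all $e$.*

We will also need the inequality
$$(a^2-\theta b^2)_+\le\frac{(a-b)_+^2}{1-1/\theta}\qquad(a,b\ge0,\ \theta>1).\tag{3}$$
It follows from $a\le b+(a-b)_+$ and the Cauchy–Schwarz bound $(b+z)^2\le\theta b^2+z^2/(1-1/\theta)$.

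For a Markov kernel $K$ on $V$, write $(Kh)(x)=\sum_yK(x,y)h(y)$. Operators on functions act on tables separately for each output $o$.

### 3.2 Dividing $\varepsilon$

Under pure DP, one can raise $P_x(o)$ until it nearly matches the largest value at any nearby dataset. Under approximate DP this may add too much mass. We instead raise it until the average excess at nearby datasets is a fraction $\kappa$ of the new value. Each round multiplies the error by $1/\kappa$, which is where the root of $\delta$ comes from.

**Lemma 4.** *Let $\mathcal A$ be $(\varepsilon,\delta,k)$-private with $0<\delta\le1$, and let $1\le j\le k$. Put $\varepsilon_1=\varepsilon/j$, $\kappa=\delta^{1/j}$ and $m=\lfloor k/j\rfloor$. There is an $(\varepsilon_1,2je^\varepsilon\kappa,m)$-private table $Q$ such that, for all $x$,*
$$Q_x\ge P_x\qquad\text{and}\qquad\Delta_{\varepsilon-\varepsilon_1}(Q_x\|P_x)\le(j-1)\kappa.\tag{4}$$

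*Proof.* The tables satisfying (4) form a compact convex set containing $P$. Fix a distribution $w$ on ordered pairs $(x,y)$ with $d(x,y)\le m$. By Lemma 3, it suffices to find $Q$ satisfying (4) with $\mathbb E_w\Delta_{\varepsilon_1}(Q_y\|Q_x)\le2je^\varepsilon\kappa$.

Let $K(x,\cdot)$ be the conditional law of $y$ given $x$, with $K(x,x)=1$ if $x$ has probability zero. Put $\lambda=e^{\varepsilon_1}$. For $h:V\to[0,\infty)$, let $(\Gamma h)(x)$ be the unique $q\ge0$ with
$$\sum_yK(x,y)\,(h(y)-\lambda q)_+=\kappa q.\tag{5}$$
A unique solution exists because the left side is continuous, nonnegative and nonincreasing in $q$, while the right side increases from zero. The definition resembles that of an expectile [NP87].

For every constant $c\ge0$,
$$(\Gamma h-c/\lambda)_+\le\kappa^{-1}K(h-c)_+.$$
Indeed, if $q=(\Gamma h)(x)$ exceeds $c/\lambda$, then (5) gives $\kappa q\le(K(h-c)_+)(x)$. By induction,
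$$(\Gamma^ih-c/\lambda^i)_+\le\kappa^{-i}K^i(h-c)_+.\tag{6}$$

Let $P^{(i)}=\Gamma^iP$. Fix $x,z$ with $d(x,z)\le m$, and fix $0\le i\le j-1$. The distribution $K^i(z,\cdot)$ is supported within distance $jm\le k$ of $x$. Apply (6) at $z$ with $h(y)=P_y(o)$ and $c=\lambda^jP_x(o)$, and sum over $o$. This gives
$$\big|(P^{(i)}_z-\lambda^{j-i}P_x)_+\big|\le\kappa^{-i}\sum_yK^i(z,y)\Delta_\varepsilon(P_y\|P_x)\le\kappa^{j-i}\le\kappa.\tag{7}$$

Define $Q=\max_{0\le i\le j-1}P^{(i)}$. Then $Q_x\ge P_x$, and
$$(Q_x-\lambda^{j-1}P_x)_+\le\sum_{i=1}^{j-1}(P^{(i)}_x-\lambda^{j-i}P_x)_+.$$
So (7) with $z=x$ proves (4). It also shows that $|P_x^{(i)}|\le e^\varepsilon+1$ for $i\le j-1$.

Finally, $Q_x$ dominates each of $P^{(0)}_x,\dots,P^{(j-1)}_x$, so
$$(Q_y-\lambda Q_x)_+\le\sum_{i=0}^{j-2}(P^{(i)}_y-\lambda P^{(i+1)}_x)_++(P^{(j-1)}_y-\lambda P_x)_+.$$
Sum over outputs and average over $y\sim K(x,\cdot)$. By (5), the $i$-th term of the sum contributes exactly $\kappa|P^{(i+1)}_x|$. By (7) with $z=y$, the last term contributes at most $\kappa$. The total is at most $(j-1)(e^\varepsilon+1)\kappa+\kappa\le2je^\varepsilon\kappa$. ∎

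### 3.3 Dividing $\delta$

The table from Lemma 4 still protects groups of size $m$. We now trade this for a factor of $m$ in $\delta$. The difficulty is to keep $\varepsilon_1$ nearly unchanged. Two values that are each within a factor $e^{\varepsilon_1}$ of a reference value can differ by a factor $e^{2\varepsilon_1}$. We avoid this doubling by drawing the reference from the past of a reversible chain, so that its conditional mean is one of the two values being compared.

**Lemma 5.** *Let $Q$ be an $(\varepsilon_1,\delta_1,m)$-private table with $|Q_x|\le M$ for all $x$, where $\delta_1,M>0$ and $m\ge1$. For every $0<\eta\le1$ there is a table $S$ such that:*

1. *$\Delta_{\varepsilon_1}(S_x\|Q_x)\le\delta_1$ and $\Delta_{\varepsilon_1}(Q_x\|S_x)\le2\delta_1$ for all $x$;*
2. *$S$ is $\big(\varepsilon_1+\eta,\ 400\delta_1/(\eta^2m),\ 1\big)$-private;*
3. *$\|\sqrt{S_x}-\sqrt{S_y}\|^2\le8M/m$ for all neighbors $x,y$.*

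*Proof.* The tables satisfying property 1 form a compact convex set containing $Q$. For each ordered pair of neighbors, define
$$f_{xy}(S)=\frac{\eta^2m}{200\delta_1}\Delta_{\varepsilon_1+\eta}(S_y\|S_x)+\frac m{4M}\big\|\sqrt{S_x}-\sqrt{S_y}\big\|^2.$$
This is convex in $S$, since $(\sqrt a-\sqrt b)^2=a+b-2\sqrt{ab}$ is convex. Both terms are nonnegative, so $f_{xy}(S)\le2$ for all pairs implies properties 2 and 3. By Lemma 3, it suffices to fix a distribution $w$ on the pairs and find $S$ with property 1 and $\mathbb E_wf_{xy}(S)\le2$.

Let $\bar w(x,y)=(w(x,y)+w(y,x))/2$, and let $\pi$ be its marginal. Put $K(x,y)=\bar w(x,y)/\pi(x)$, with $K(x,x)=1$ if $\pi(x)=0$. Let $(X_t)_{t\in\mathbb Z}$ be the stationary reversible chain with $(X_0,X_1)\sim\bar w$. Set
$$\ell=\lceil m/2\rceil,\qquad\rho=e^{\varepsilon_1/2},\qquad u=\sqrt Q,\qquad v=\frac1\ell\sum_{t=0}^{\ell-1}K^tu,\qquad S=v^2.$$
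Telescoping gives
$$v-Kv=(u-K^\ell u)/\ell\le u/\ell.\tag{8}$$

*Property 1.* We have $v_z=\mathbb Eu_Y$ for a random dataset $Y$ within distance $\ell-1$ of $z$. By Jensen's inequality, $S_z\le\mathbb EQ_Y$. Since $2\ell-1\le m$, convexity gives
$$\Delta_{\varepsilon_1}(S_z\|Q_x)\le\delta_1\qquad\text{whenever }d(x,z)\le\ell.\tag{9}$$
The case $z=x$ is the first half of property 1.

For the second half, take $z=x$ and work at an output where $Q_x>0$. Let $\zeta=\min(1,\rho u_Y/u_x)\in[0,1]$. Then $\rho v_x\ge u_x\mathbb E\zeta$, so
$$(Q_x-\rho^2S_x)_+\le Q_x\big(1-(\mathbb E\zeta)^2\big)\le2Q_x\,\mathbb E(1-\zeta^2)=2\,\mathbb E(Q_x-\rho^2Q_Y)_+.$$
The sum over outputs is at most $2\delta_1$.

*The second term of $f$.* All vectors $u_x$ and $v_x$ have norm at most $\sqrt M$. By stationarity and (8),
$$\mathbb E\|v_{X_1}-v_{X_0}\|^2=2\,\mathbb E\langle v_{X_0},(v-Kv)_{X_0}\rangle\le2M/\ell\le4M/m.$$
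The second term of $f$ is symmetric in $x$ and $y$, so its mean under $w$ is at most $1$.

*The first term of $f$.* We use two inequalities for $a,b,c\ge0$:
$$(b-c)_+^2-(a-c)_+^2-2(a-c)_+(b-a)\ \ge\ (b-\max(a,c))_+^2,\tag{10}$$
$$2(a-c)_+\,b\ \le\ (a^2-c^2)_++(b^2-c^2)_+.\tag{11}$$
Inequality (10) is an equality if $a\le c$ or $b\ge a$. Otherwise its right side is zero and its left side is nonnegative by convexity. For (11), put $\tilde a=(a-c)_+$ and $\tilde b=(b-c)_+$. Then $2\tilde ab\le2\tilde a(c+\tilde b)\le(2\tilde ac+\tilde a^2)+\tilde b^2$, which is at most the right side.

Fix an output, and apply (10) with $a=v_{X_s}$, $b=v_{X_{s+1}}$ and $c=\rho u_{X_0}$. By (8), the conditional mean of $b-a$ given $X_0,\dots,X_s$ is at least $-u_{X_s}/\ell$. Take expectations and sum over $s=0,\dots,\ell-1$:
$$\sum_{s=0}^{\ell-1}\mathbb E\big(v_{X_{s+1}}-\max(v_{X_s},c)\big)_+^2\le\mathbb E(v_{X_\ell}-c)_+^2+\frac1\ell\sum_{s=0}^{\ell-1}\mathbb E\big[2(v_{X_s}-c)_+u_{X_s}\big].$$
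Now sum over outputs. Since $(a-c)_+^2\le(a^2-c^2)_+$, the first term on the right contributes at most $\delta_1$, by (9). By (11), each expectation in the last sum contributes at most
$$\mathbb E\Delta_{\varepsilon_1}(S_{X_s}\|Q_{X_0})+\mathbb E\Delta_{\varepsilon_1}(Q_{X_s}\|Q_{X_0})\le2\delta_1.$$
Shift the $s$-th term on the left back in time by $s$. For an independent $r$ that is uniform on $\{0,\dots,\ell-1\}$, we obtain
$$\mathbb E\big\|\big(v_{X_1}-\max(v_{X_0},\rho u_{X_{-r}})\big)_+\big\|^2\le3\delta_1/\ell.\tag{12}$$

Let $\theta=e^{\eta/3}$, so that $1-1/\theta\ge\eta/4$. Fix an output and condition on $(X_0,X_1)$. By reversibility, the nonnegative variable $u_{X_{-r}}$ has conditional mean $v_{X_0}$. By Markov's inequality, it is at most $\theta v_{X_0}$ with conditional probability at least $1-1/\theta$. On that event, the maximum in (12) is at most $\rho\theta v_{X_0}$. Hence
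$$\mathbb E\big\|(v_{X_1}-\rho\theta v_{X_0})_+\big\|^2\le\frac{3\delta_1}{\ell(1-1/\theta)}.$$
Since $\rho^2\theta^3=e^{\varepsilon_1+\eta}$, inequality (3) now gives
$$\mathbb E\,\Delta_{\varepsilon_1+\eta}(S_{X_1}\|S_{X_0})\le\frac{3\delta_1}{\ell(1-1/\theta)^2}\le\frac{96\delta_1}{\eta^2m}.$$
As $w\le2\bar w$, the first term of $f$ also has mean at most $1$ under $w$. ∎

### 3.4 Normalizing

Suppose a table $S$ is $(\varepsilon_2,\delta_2,1)$-private and has positive masses $Z_x=|S_x|$. For neighbors $x,y$, the algorithm $B_x=S_x/Z_x$ satisfies
$$B_y(\mathcal O)\le e^{\varepsilon_2}\frac{Z_x}{Z_y}B_x(\mathcal O)+\frac{\delta_2}{Z_y}.\tag{13}$$
In general the ratio $Z_x/Z_y$ can double the privacy parameter. Property 3 of Lemma 5 prevents this when $k$ is large.

*Proof of Theorem 1.* We take $C=12800$. We may assume $\delta>0$, because the set of algorithms is compact and we can pass to a limit as $\delta\downarrow0$. We may assume $\beta<1$, because otherwise a constant algorithm works. Take $Q,\varepsilon_1,\kappa,m$ from Lemma 4, and put $\delta_1=2je^\varepsilon\kappa$. Then $\beta=6400e^\varepsilon\delta_1$, so $\delta_1\le1/4$. By (4),
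$$1\le|Q_x|\le e^\varepsilon+\delta_1\le2e^\varepsilon.$$

(a) Normalize $Q$. For neighbors, $|Q_x|/|Q_y|\le e^{\varepsilon_1}+\delta_1$. So (13) shows that $\mathcal B$ is $(2\varepsilon_1,(e^{\varepsilon_1}+1)\delta_1)$-DP. Moreover,
$$B_x(\mathcal O)\le Q_x(\mathcal O)\le e^\varepsilon P_x(\mathcal O)+\delta_1,\qquad P_x(\mathcal O)\le|Q_x|B_x(\mathcal O)\le e^\varepsilon B_x(\mathcal O)+\delta_1.$$
All these additive terms are at most $\beta$.

(b) Apply Lemma 5 to $Q$ with $M=2e^\varepsilon$ and with $\eta/2$ in place of $\eta$. Since $m\ge k/(2j)$, the resulting table $S$ is $(\varepsilon_1+\eta/2,\delta_2,1)$-private with $\delta_2=3200j\delta_1/(\eta^2k)$. By (1), (4) and property 1,
$$\Delta_\varepsilon(S_x\|P_x)\le2\delta_1,\qquad\Delta_\varepsilon(P_x\|S_x)\le2\delta_1.$$
In particular $Z_x\le e^\varepsilon+2\delta_1$ and $1\le e^\varepsilon Z_x+2\delta_1$, so $Z_x\ge e^{-\varepsilon}/2$.

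The assumption on $k$ gives $m\ge512e^{2\varepsilon}/\eta^2$. Since $\sqrt{Z_x}=\|\sqrt{S_x}\|$, property 3 yields, for neighbors,
$$\sqrt{Z_x/Z_y}\le1+\sqrt{32e^{2\varepsilon}/m}\le e^{\eta/4}.$$
By (13), the normalization $\mathcal B$ of $S$ is $(\varepsilon_1+\eta,2e^\varepsilon\delta_2)$-DP, and $2e^\varepsilon\delta_2=\beta j/(\eta^2k)$. Closeness follows from
$$B_x(\mathcal O)\le(e^\varepsilon Z_x+2\delta_1)B_x(\mathcal O)\le e^\varepsilon S_x(\mathcal O)+2\delta_1\le e^{2\varepsilon}P_x(\mathcal O)+4e^\varepsilon\delta_1$$
and
$$P_x(\mathcal O)\le e^\varepsilon Z_xB_x(\mathcal O)+2\delta_1\le e^{2\varepsilon}B_x(\mathcal O)+4e^\varepsilon\delta_1.\qquad∎$$

## 4 Lower Bounds and Discussion

### 4.1 Subsampled Randomized Response

All our lower bounds come from one family of algorithms. For $\xi\in[0,\infty]$ put $\tau(\xi)=\tanh(\xi/2)$, with $\tau(\infty)=1$. For $0<p\le1$, the algorithm $\mathrm{RR}_{p,\xi}$ maps $x\in\{\pm1\}^n$ to a vector $o\in\{-1,0,1\}^n$ with independent coordinates:
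$$o_i=\begin{cases}x_i&\text{with probability }p(1+\tau(\xi))/2,\\-x_i&\text{with probability }p(1-\tau(\xi))/2,\\0&\text{with probability }1-p.\end{cases}$$
For $\xi=\infty$, this is one noiseless step of SGD from the origin with sampling rate $p$, where example $i$ has the $i$-th basis vector as its features, private label $x_i$, and linear loss.

**Lemma 6.** *For all integers $j,k\ge1$, $\mathrm{RR}_{p,\xi}$ is $\big((j-1)\xi,\binom kjp^j,k\big)$-private. For $\xi=\infty$ this is asserted only for $j=1$, with first parameter $0$.*

*Proof.* Let $x$ and $y$ differ on a set $I$ of at most $k$ rows. If $o$ has fewer than $j$ nonzero coordinates in $I$, then $P_y(o)\le e^{(j-1)\xi}P_x(o)$. By a union bound, the remaining outputs have probability at most $\binom kjp^j$. ∎

In a large dataset many rows are sampled in every run, so no small change to the algorithm can hide the leak. We show this with a correlation test of the kind used in tracing attacks and one-run audits [DSS+15, SNJ23].

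**Lemma 7.** *Let $0\le\varepsilon'<\xi$ and $g=p(\tau(\xi)-\tau(\varepsilon'))$. For every $(\varepsilon',\delta')$-DP algorithm $\mathcal B:\{\pm1\}^n\to\{-1,0,1\}^n$, some $x$ satisfies*
$$\mathrm{TV}\big(\mathrm{RR}_{p,\xi}(x),\mathcal B(x)\big)\ge1-\frac{2\delta'}g-\frac{32}{g^2n}.$$

*Proof.* Let $x$ be uniform, and put
$$\tau'=\tau(\varepsilon'),\qquad F_i=x_io_i-\tau'|o_i|,\qquad F=\sum_iF_i,\qquad t=gn/2.$$
Under $\mathrm{RR}_{p,\xi}$, the $F_i$ are independent with mean $g$ and $|F_i|\le2$. Chebyshev's inequality gives $\Pr[F\ge t]\ge1-16/(g^2n)$.

Now let $o\sim\mathcal B(x)$ and $\phi(z)=\min(1,z_+/t)$. The quantity $\psi_i=\phi(F-F_i)\in[0,1]$ is a function of $o$ and the rows other than $i$. Condition on those rows. For each sign $b$, apply the DP inequality to the $[0,1]$-valued function $\psi_i\mathbf 1\{o_i=b\}$, comparing $x_i=b$ with $x_i=-b$. Averaging gives
$$\mathbb E[\psi_i\mathbf 1\{o_i=x_i\}]\le e^{\varepsilon'}\mathbb E[\psi_i\mathbf 1\{o_i=-x_i\}]+\delta'.$$
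Since $F_i=(1-\tau')\big(\mathbf 1\{o_i=x_i\}-e^{\varepsilon'}\mathbf 1\{o_i=-x_i\}\big)$, we get $\mathbb E[F_i\psi_i]\le\delta'$. Also $|F_i(\phi(F)-\psi_i)|\le F_i^2/t\le4/t$. As $z\phi(z)\ge t\mathbf 1\{z\ge t\}$ for all real $z$,
$$t\Pr[F\ge t]\le\mathbb E[F\phi(F)]\le n\delta'+4n/t.$$
So under $\mathcal B$ we have $\Pr[F\ge t]\le2\delta'/g+16/(g^2n)$. Subtract the two bounds, and fix an $x$ that attains at least the average difference. ∎

*Proof of Theorem 2.* For the upper bound, apply Theorem 1(b) with $\eta=\min(1,\varepsilon'-\varepsilon/j)>0$. Choose $k_0$ to meet its hypothesis, and choose $\delta_0$ so that $\beta\le1/2$.

For the lower bound, let $\xi=\varepsilon/(j-1)>\varepsilon'$, with $\xi=\infty$ if $j=1$, and let $p=\delta^{1/j}/k$. By Lemma 6, $\mathrm{RR}_{p,\xi}$ is $(\varepsilon,\delta,k)$-private. If it is $(2\varepsilon,1/2)$-close to an $(\varepsilon',\delta')$-DP algorithm, then (2) and Lemma 7 give
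$$\frac{2\delta'}g+\frac{32}{g^2n}\ge\frac{e^{-2\varepsilon}}2.$$
For $n\ge128e^{2\varepsilon}/g^2$, this forces
$$\delta'\ge\frac{\tau(\xi)-\tau(\varepsilon')}{8e^{2\varepsilon}}\cdot\frac{\delta^{1/j}}k.\qquad∎$$

**Several Group Sizes.** One might hope to do better by combining finitely many guarantees $(\varepsilon_i,\delta_i,k_i)$ with positive parameters. Put $j_i=\lceil\varepsilon_i/\varepsilon'\rceil$, $\xi=\min_i\varepsilon_i/(j_i-1)$ and $p=\min_i\delta_i^{1/j_i}/k_i$. By Lemma 6, $\mathrm{RR}_{p,\xi}$ satisfies all the guarantees at once, and Lemma 7 again forces $\delta'=\Omega(p)$. So in the regime of Theorem 2, the best single guarantee is as good as the whole collection, up to constants depending on $\varepsilon'$ and the $\varepsilon_i$.

### 4.2 What a Passed Audit Certifies

We recall the audit of [JUO20, Algorithm 2]. It takes datasets $x_0,x_1$ at distance at most $k$, an output set $\mathcal O$, a number of trials $T$, and an error level $0<\alpha\le1/2$. Let $p_b=P_{x_b}(\mathcal O)$. From $T$ runs on each dataset, it computes a Clopper–Pearson lower limit $\hat p_0$ for $p_0$ and an upper limit $\hat p_1$ for $p_1$, each at level $\alpha/2$. It reports
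$$\varepsilon_{LB}=\tfrac1k\ln(\hat p_0/\hat p_1).$$

**Definition 4.1.** $\mathcal A$ *passes at level $\varepsilon_0$ with $k$ points* if $\Pr[\varepsilon_{LB}\le\varepsilon_0]\ge1/2$ for every such $x_0,x_1$ and $\mathcal O$.

The definition ranges over all attacks. It therefore describes the reach of the auditing method, and no single experiment verifies it.

**Theorem 8.** *Fix $\varepsilon>0$ and $\alpha$. There is a constant $c=c(\varepsilon,\alpha)$ such that the following hold for all $T\ge1$ and $0<\varepsilon_0\le\min(1,\varepsilon/6)$.*

*(a) If $\mathcal A$ passes at level $\varepsilon_0$ with $k=\lfloor\varepsilon/(6\varepsilon_0)\rfloor$ points, then some $(\varepsilon,c\varepsilon_0/T)$-DP algorithm is within total variation $c/T$ of $\mathcal A$ on every dataset.*

*(b) Some algorithm passes at level $\varepsilon_0$ with every number of points, yet every $\big(\varepsilon,\frac{\varepsilon_0}{8(1+e^\varepsilon)T}\big)$-DP algorithm is at total variation at least $1/2$ from it on some dataset.*

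Part (a) compares poisoning with every other auditing method. Consider any procedure that runs the algorithm $N$ times, on datasets that may be random and adaptively chosen. Suppose it rejects each $(\varepsilon,c\varepsilon_0/T)$-DP algorithm with probability at most $\alpha'$. Coupling the runs shows that it rejects $\mathcal A$ with probability at most $\alpha'+cN/T$. By contrast, the algorithm in (b) is exposed in one run by the test $F\ge t$ from Lemma 7.

*Proof.* (a) Let $\eta=\min(1,\varepsilon/10)$. By Lemma 11 in Appendix B, $\mathcal A$ is $(\varepsilon/6+\eta,c'/T,k)$-private, where $c'$ depends only on $\varepsilon$ and $\alpha$. If $c'/T>\eta/12$, then taking $c\ge12c'/\eta$ makes the claim hold for a constant algorithm. Otherwise, Lemma 10 in Appendix A gives an algorithm within total variation $3c'/T$ of $\mathcal A$ that is $(\varepsilon/2+5\eta,O(1/(kT)))$-DP. The claim follows from $5\eta\le\varepsilon/2$ and $1/k\le12\varepsilon_0/\varepsilon$.

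(b) Take $\mathrm{RR}_{p,\infty}$ with $p=\varepsilon_0/(2T)$. The upper limit $\hat p_1$ is smallest when the count is zero, so it always satisfies $\hat p_1\ge1-(\alpha/2)^{1/T}\ge1/(2T)$. With probability at least $1-\alpha$ both confidence limits are valid, and then Lemma 6 gives
$$\hat p_0\le p_0\le p_1+kp\le(1+2Tkp)\hat p_1\le e^{k\varepsilon_0}\hat p_1.$$
So the algorithm passes for every $k$. Now apply Lemma 7 with $\varepsilon'=\varepsilon$, so that $g=2p/(1+e^\varepsilon)$, and with $\delta'=g/8$ and $n\ge128/g^2$. ∎

For example, take $T=500$ and $\alpha=0.01$, as in [JUO20], and consider an algorithm that publishes each label with probability $10^{-4}$. Any fixed attack, with any number of poisoning points, reports $\varepsilon_{LB}\le0.1$ with probability at least $99\%$.

## 5 Conclusion and Future Directions

Up to a bounded change in the algorithm, resistance to $k$ poisoning points implies a stronger guarantee for one point, and the optimal conversion is $\delta'=\Theta(\delta^{1/\lceil\varepsilon/\varepsilon'\rceil}/k)$. The stronger guarantee belongs to the repaired algorithm. As the parity example shows, it need not hold for the original. Several questions remain.

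- Can the repair be computed efficiently for structured algorithms such as DP-SGD?
- When $\varepsilon/\varepsilon'$ is an integer, our lower bound still holds but Theorem 1(b) does not match it. What is the rate at these points?
- Is the factor of two in Theorem 1(a) necessary when $j$ is comparable to $k$ and the algorithm must always answer?

## A Extending Theorem 1

**Declining to answer.** With an extra output $\bot$, we can divide $\varepsilon$ by exactly $j$, for every $j\le k$. In exchange, the new algorithm reproduces the old one only with constant probability.

**Lemma 9.** *Let $\mathcal A$ be $(\varepsilon,\delta,k)$-private with $\delta>0$, and let $1\le j\le k$. There is an $(\varepsilon/j,j\delta^{1/j})$-DP algorithm $\mathcal B$ with range $\mathcal R\cup\{\bot\}$ such that $B_x(o)\ge P_x(o)/(4e^\varepsilon)$ for all $x$ and all $o\in\mathcal R$.*

*Proof.* If $j\delta^{1/j}\ge1$, take $\mathcal B=\mathcal A$. Otherwise take $Q,\varepsilon_1,\kappa$ from Lemma 4, so that $|Q_x|\le2e^\varepsilon$. Put $B_x=Q_x/(4e^\varepsilon)$ on $\mathcal R$. This part has mass $z_x\le1/2$, and we assign the rest to $\bot$. The part on $\mathcal R$ is $(\varepsilon_1,j\kappa/2,1)$-private. For neighbors $x,y$, it follows that
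$$z_x-z_y\le(e^{\varepsilon_1}-1)z_y+j\kappa/2\le(e^{\varepsilon_1}-1)(1-z_x)+j\kappa/2.$$
Equivalently, $B_y(\bot)\le e^{\varepsilon_1}B_x(\bot)+j\kappa/2$. The two additive errors sum to $j\kappa$. ∎

**Closeness in total variation.** For $j=1$, we can leave the algorithm almost unchanged at the price of roughly tripling $\varepsilon$.

**Lemma 10.** *Let $\mathcal A$ be $(\varepsilon,\delta,k)$-private, with $0<\eta\le1$ and $0<\delta\le\eta/12$. There is a $\big(3\varepsilon+2\eta,\ 800e^\varepsilon\delta/(\eta^2k)\big)$-DP algorithm $\mathcal B$ with $\mathrm{TV}(P_x,B_x)\le3\delta$ for all $x$.*

*Proof.* Apply Lemma 5 to $P$ with $m=k$ to obtain $S$, and put $\delta_2=400\delta/(\eta^2k)$. Let $W_x(o)$ be the point of the interval $[e^{-\varepsilon}S_x(o),e^\varepsilon S_x(o)]$ nearest to $P_x(o)$. By property 1,
$$\sum_o|W_x(o)-P_x(o)|=\Delta_\varepsilon(P_x\|S_x)+e^{-\varepsilon}\Delta_\varepsilon(S_x\|P_x)\le3\delta.$$
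For neighbors $x,y$,
$$W_y(\mathcal O)\le e^\varepsilon S_y(\mathcal O)\le e^{2\varepsilon+\eta}S_x(\mathcal O)+e^\varepsilon\delta_2\le e^{3\varepsilon+\eta}W_x(\mathcal O)+e^\varepsilon\delta_2.$$
The masses $|W_x|$ are within $3\delta\le\eta/4$ of $1$. So they are at least $1/2$, and their ratios are at most $e^\eta$. Let $\mathcal B$ be the normalization of $W$. Its privacy follows from (13). Normalizing moves $W_x$ by at most $3\delta$ in $\ell_1$, so $\mathrm{TV}(P_x,B_x)\le3\delta$. ∎

## B Analysis of the Poisoning Audit

**Lemma 11.** *If $\mathcal A$ passes at level $\varepsilon_0\ge0$ with $k$ points, then for every $0<\eta\le1$ it is*
$$\Big(k\varepsilon_0+\eta,\ \frac{128e^{k\varepsilon_0}\ln(2/\alpha)}{\eta T},\ k\Big)\text{-private}.$$

*Proof.* Fix $x_0,x_1$ and $\mathcal O$. Let $f_b$ be the observed frequency of $\mathcal O$ on $x_b$, and let $L=\ln(2/\alpha)>1$.

We first compare the confidence limits with the frequencies. If $\hat p_0<f_0$, the definition of the lower limit and the Chernoff bound give
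$$\alpha/2=\Pr[\mathrm{Bin}(T,\hat p_0)\ge Tf_0]\le e^{-T\,\mathrm{kl}(f_0\|\hat p_0)}\le e^{-T(\sqrt{f_0}-\sqrt{\hat p_0})^2}.$$
Here $\mathrm{kl}$ is the relative entropy between Bernoulli distributions, and the last step uses the standard bound $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|^2$. So in all cases $\sqrt{\hat p_0}\ge\sqrt{f_0}-\sqrt{L/T}$. The same argument gives $\sqrt{\hat p_1}\le\sqrt{f_1}+\sqrt{L/T}$.

Next we compare the frequencies with the true probabilities. If $p_b=0$ then $f_b=0$, and otherwise
$$\mathbb E(\sqrt{f_b}-\sqrt{p_b})^2\le\mathbb E(f_b-p_b)^2/p_b\le1/T.$$
Hence $|\sqrt{f_b}-\sqrt{p_b}|\le3/\sqrt T$ holds for both $b$ with probability at least $7/9$.

This event intersects the event $\hat p_0\le e^{k\varepsilon_0}\hat p_1$, which has probability at least $1/2$. At any outcome in the intersection, the bounds above combine to give
$$\sqrt{p_0}\le e^{k\varepsilon_0/2}\sqrt{p_1}+8e^{k\varepsilon_0/2}\sqrt{L/T}.$$
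Apply (3) with $\theta=e^\eta$, using $1-e^{-\eta}\ge\eta/2$, to obtain $p_0-e^{k\varepsilon_0+\eta}p_1\le128e^{k\varepsilon_0}L/(\eta T)$. ∎
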